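# Optimal Splittings of the Forward-Backward Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Åkerman, Chenchene, Giselsson and Naldi parametrized all averaged frugal splitting methods with minimal lifting for sums of maximal monotone and cocoercive operators. We determine which of these methods cannot be improved. Each method has an effective step size $\tau$ and a Laplacian $\mathcal L$, and its anchored version reduces the residual at the rate $(2+o(1))/k$ in the norms defined by this pair. We find all pairs for which such a guarantee is available to a deterministic algorithm with the same order of evaluation, but with unlimited memory and arbitrary updates. The threshold is the value of a weighted smallest enclosing ball problem. Three explicit conditions then characterize the optimal methods. They confirm one of the design heuristics proposed for the family and replace another. They also show that the Malitsky–Tam method, the sequential Davis–Yin method and the long Davis–Yin steps are dominated.

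## 1. Introduction

Frugal splitting methods address the inclusion
$$
\text{Find } x\in\mathcal H \text{ such that}\quad 0\in\sum_{i=1}^nA_i(x)+\sum_{j=1}^mC_j(x) \tag{1.1}
$$
by sweeps in which every operator is used once. Here $\mathcal H$ is a real Hilbert space and $n\ge2$. Each $A_i$ is maximal monotone and is accessed through its resolvent. Each $C_j$ is $1/\beta_j$-cocoercive, with $\beta_j>0$, and is evaluated directly.

A fixed-point method of this kind must carry at least $n-1$ vectors between sweeps [16, 12, 13]. Åkerman, Chenchene, Giselsson and Naldi [1] found all averaged methods that meet this bound. They are the relaxations $(1-\theta)\mathrm{Id}+\theta T$, $\theta\in(0,1)$, of the maps
$$
T(z)=z-M^Tx,\quad\text{where}\quad Nx+a+Hu=Mz,\quad a_i\in A_i(x_i),\quad u_j=C_j((Kx)_j). \tag{1.2}
$$
The free data are four matrices $M,P,H,K$, which determine $N$ (see Section 2.2).

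The choice of these matrices has mostly been guided by computation. The experiments in [7, 2] compare graphs, and [5] designs resolvent splittings by semidefinite programming. For subspaces, [3] optimizes the relaxation parameter. In [1, Section 6], three heuristics are proposed: use the complete graph, set $P=0$, and minimize a spectral norm over $H$ and $K$. The same approach has since been carried over to reflected methods [20].

Exact optimality is understood for a single nonexpansive map, where Halpern's iteration is optimal [11, 10, 15]. Whole families of optimal algorithms have been described for single-oracle problems [19, 21]. These results do not say which map $T$ should be built from the operators in (1.1). The finite-sum lower bounds of [18] hold up to constants and do not distinguish between graphs or orders of evaluation. We therefore ask:

> *Which of the methods (1.2) cannot be improved, and can an algorithm outside the family do better?*

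Fix the order of a sweep. The forward operators evaluated between $A_p$ and $A_{p+1}$ form *slot* $p$. Let $\hat\beta_p$ be the largest $\beta_j$ in that slot, with $\hat\beta_p=0$ for an empty slot and for $p=0$. Let $\chi_p\in\mathbb R^n$ be the indicator vector of $\{1,\dots,p\}$. The answer is governed by
$$
\varrho(\mathcal L):=\min_{\varphi\in\mathbb R^n}\ \max_{0\le p\le n-1}\Big\{(\varphi-\chi_p)^T\mathcal L(\varphi-\chi_p)+\tfrac12\hat\beta_p\Big\}. \tag{1.3}
$$

A guarantee is described by a weight $\tau$ on the sum of the operator values and a Laplacian $\mathcal L$ weighting the disagreement between $x_1,\dots,x_n$. We prove that some deterministic algorithm attains it if and only if $\tau\varrho(\mathcal L)\le1$. When no slot contains two forward operators, the threshold is reached by anchoring Algorithm A. This is a method of the form (1.2), obtained by adding a weighted cycle to the given Laplacian.

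> **Algorithm A.** The optimal averaged frugal splittings with minimal lifting.
>
> **Pick:** a Laplacian $\mathcal L_0$. Write $\hat C_p$ for the forward operator in slot $p$, and omit it if there is none.
>
> **Let:** $\varphi$ attain $\varrho(\mathcal L_0)$, and for $0\le p\le n-1$ set
> $$d_p:=e_p-e_{p+1}\ \ (e_0:=e_n),\qquad \delta_p:=\varrho(\mathcal L_0)-(\varphi-\chi_p)^T\mathcal L_0(\varphi-\chi_p)-\tfrac12\hat\beta_p .$$
> Choose $M\in\mathbb R^{n\times(n-1)}$, $S$ and $\gamma$ by
> $$MM^T=\mathcal L_0+\sum_p\delta_pd_pd_p^T,\qquad S:=MM^T+\tfrac12\sum_p\hat\beta_pd_pd_p^T,\qquad\gamma_i:=2/S_{ii}.$$
>
> **Input:** $z\in\mathcal H^{n-1}$.
>
> **For** $i=1,\dots,n$:
> $$x_i=J_{\gamma_iA_i}\Big(\gamma_i\big[(Mz)_i-\textstyle\sum_{h<i}S_{ih}x_h-\hat C_{i-1}(x_{i-1})\big]\Big).$$
>
> **Return:** $T(z)=z-M^Tx$.

### 1.1. Organization of the paper

Section 2 defines the guarantees and attaches a pair $(\tau_T,\mathcal L_T)$ to every method. Section 3 relates this pair to (1.3). Section 4 characterizes the attainable pairs. Section 5 identifies the optimal methods and examines known ones. The appendix contains one technical proof.

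### 1.2. Contributions

- For every order of evaluation, every Laplacian and all cocoercivity constants, we determine the exact leading constant of the minimax residual over all deterministic algorithms (Theorem 4.3).
- We characterize the methods (1.2) whose guarantee no such algorithm improves (Theorem 5.1).
- We show that the cost of an order of evaluation is measured by its cutwidth (Section 5.2).
- For the complete graph, we find the best distribution of a given total $\sum_j\beta_j$ over the $n-1$ slots (Proposition 5.2). This gives a worst-case answer to a design question raised by the experiments in [1].

### 1.3. Notation

Matrices act on powers of $\mathcal H$ blockwise, and $M^+$ is the pseudoinverse of $M$. We write $\mathbb 1$ for the vector of ones, $\Pi:=I-\frac1n\mathbb 1\mathbb 1^T$, and $\bar x$ for the mean of $x\in\mathcal H^n$. We set $C:=\sum_jC_j$ and $\boldsymbol A:=A_1\times\dots\times A_n$.

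A *Laplacian* is a symmetric positive semidefinite matrix with null space $\mathbb R\mathbb 1$. No sign condition is imposed on its entries. For $Q\succeq0$, let $|v|_Q^2:=v^TQv$.

We have $\chi_0=0$, and $\mathbb 1,\chi_1,\dots,\chi_{n-1}$ is a basis of $\mathbb R^n$. With $[\cdot]$ denoting the indicator of a statement,
$$
d_p^T\chi_q=[p=q]-[p=0],\qquad 0\le p,q\le n-1. \tag{1.4}
$$
For a probability vector $\pi=(\pi_0,\dots,\pi_{n-1})$, put $\chi_\pi:=\sum_p\pi_p\chi_p$.

## 2. Algorithmic model

As in [1], a sweep visits $A_1,\dots,A_n$ in this order, and each $C_j$ lies in a slot $p(j)\in\{1,\dots,n-1\}$. The space $\mathcal H$ is infinite-dimensional. This is needed only for the lower bound.

### 2.1. Attainable pairs

Let $E:=\mathcal H\times\{b\in\mathcal H^n:\sum_ib_i=0\}$. The *position* and the *residual* of a point $(x,a)\in\operatorname{gra}\boldsymbol A$ are the following elements of $E$:
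$$
\omega:=(\bar x,\Pi a),\qquad r:=\Big(\sum_ia_i+C(\bar x),\ \Pi x\Big).
$$
The residual vanishes exactly when all $x_i$ equal one point $x^\star$ and $\sum_ia_i+C(x^\star)=0$. We then call the position a *primal-dual solution* and denote it by $\omega^\star$.

For $C=0$, the relation between $\omega$ and $r$ is, up to scaling, Spingarn's partial inverse [17]. In general, the differences between two points of the graph satisfy
$$
\langle\Delta r,\Delta\omega\rangle=\sum_i\langle\Delta x_i,\Delta a_i\rangle+\sum_j\langle\Delta\bar x,\Delta C_j(\bar x)\rangle, \tag{2.1}
$$
and every term on the right is nonnegative.

A number $\tau>0$ and a Laplacian $\mathcal L$ define two mutually dual norms on $E$:
$$
\|(y,b)\|_E^2:=\tau^{-1}\|y\|^2+\langle b,\mathcal L^+b\rangle,\qquad\|(g,x)\|_*^2:=\tau\|g\|^2+\langle x,\mathcal Lx\rangle .
$$

**Definition 2.1** (Attainable pair). A *$k$-sweep algorithm* calls the oracles $k$ times in the prescribed order. Every query point and every resolvent step size is an arbitrary deterministic function of the earlier replies. A resolvent call at $q$ with step size $\gamma>0$ returns the pair $(x_i,a_i)\in\operatorname{gra}A_i$ with $x_i+\gamma a_i=q$. The output consists of one returned pair for each $i$.

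The pair $(\tau,\mathcal L)$ is *attainable* if, for every $\varepsilon>0$ and all large $k$, the output of some $k$-sweep algorithm satisfies
$$
\|r\|_*\le\frac{2+\varepsilon}{k}\,\|\omega^\star\|_E \tag{2.2}
$$
for every instance of (1.1) with the given constants $\beta_j$ and every primal-dual solution $\omega^\star$.

Increasing $\tau$ or $\mathcal L$ makes (2.2) stronger on every instance. Multiplying both by $t$ multiplies $\|r\|_*/\|\omega^\star\|_E$ by $t$. The constant $2$ is thus a normalization, and the set of attainable pairs determines the asymptotic minimax constant in each of these norms.

### 2.2. The pair of a method

By a *method* we mean a map (1.2) whose data satisfy the conditions of [1]:

1. $M,P\in\mathbb R^{n\times(n-1)}$, with $\operatorname{Null}(M^T)=\mathbb R\mathbb 1$ and $P^T\mathbb 1=0$.
2. $H,K^T\in\mathbb R^{n\times m}$, with $H^T\mathbb 1=K\mathbb 1=\mathbb 1$, $H_{ij}=0$ for $i\le p(j)$, and $K_{ji}=0$ for $i>p(j)$.
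3. $N$ is the lower triangular matrix with
$$N+N^T=S:=MM^T+PP^T+\tfrac12(H-K^T)\operatorname{diag}(\beta)(H^T-K).$$

We use the following facts from [1, Proposition 2.2 and Lemma 4.8]. The system in (1.2) has a unique solution, one sweep computes it, and $T$ is nonexpansive.

Put $\nu:=N\mathbb 1$. Since $S\mathbb 1=0$, we have $N^T\mathbb 1=-\nu$ and $\mathbb 1^T\nu=0$. Also $\nu_1=S_{11}/2>0$.

**Definition 2.2** (Optimal method). The *Laplacian* of $T$ is $\mathcal L_T:=MM^T$. Its *potential* is the solution $\varphi$ of $\mathcal L_T\varphi=\nu$, which is unique modulo $\mathbb 1$. Its *effective step size* is $\tau_T:=|\varphi|_{\mathcal L_T}^{-2}$. The method is *optimal* if no attainable pair other than $(\tau_T,\mathcal L_T)$ satisfies $\tau\ge\tau_T$ and $\mathcal L\succeq\mathcal L_T$.

**Remark 2.3.** These quantities also describe the iteration without anchoring. Suppose that all operators are constant, with sum $g$. Substitution in (1.2) shows that $(1-\theta)\mathrm{Id}+\theta T$ has a trajectory with
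$$x_i^k=-\tau_T(\theta k-\varphi_i)\,g .$$
By nonexpansiveness, every other trajectory stays at a bounded distance from this one. The method therefore advances like a forward step of length $\theta\tau_T$. The numbers $-\varphi_i$ play the role of the stage times of a Runge–Kutta scheme.

## 3. Methods and enclosing balls

We first show that the potential of a method is the center of a weighted sphere through the points $\chi_p$.

**Lemma 3.1.** *Let $T$ be a method with potential $\varphi$, and let $w_p:=|\chi_p|^2_{S-\mathcal L_T}$. For $0\le p\le n-1$,*
$$
|\varphi-\chi_p|^2_{\mathcal L_T}+w_p=\frac1{\tau_T},\qquad w_p\ge\frac12\sum_{j:\,p(j)=p}\beta_j\ge\frac{\hat\beta_p}2 . \tag{3.1}
$$
*In particular, $\tau_T\varrho(\mathcal L_T)\le1$. Moreover, $w_p=\hat\beta_p/2$ for all $p$ if and only if the following hold:*

- **(O1)** *$P=0$.*
- **(O2)** *No slot contains two forward operators. Row $j$ of $K$ is $e_{p(j)}^T$, and column $j$ of $H$ is $e_{p(j)+1}$.*

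*Proof.* Since $N$ is lower triangular,
$$
\chi_p^T\nu=\chi_p^TN\chi_p=\tfrac12|\chi_p|_S^2. \tag{3.2}
$$
Expanding $|\varphi-\chi_p|^2_{\mathcal L_T}$ and using $\mathcal L_T\varphi=\nu$ gives the identity in (3.1). Next,
$$
w_p=\|P^T\chi_p\|^2+\tfrac12\sum_j\beta_j\big((H^T-K)\chi_p\big)_j^2 ,
$$
and the conditions on $H,K$ give $((H^T-K)\chi_{p(j)})_j=-1$. This proves the inequalities.

Equality for all $p$ holds exactly when no slot has two operators, $P^T$ annihilates every $\chi_p$, and row $j$ of $H^T-K$ annihilates every $\chi_p$ with $p\ne p(j)$. Both matrices also annihilate $\mathbb 1$. The last two requirements thus say that $P=0$ and that row $j$ equals $-d_{p(j)}^T$. Column $j$ of $H$ and row $j$ of $K$ are supported on opposite sides of the slot, so this determines both. ∎

To optimize the center, we use the dual of (1.3). Let $V_{\mathcal L}(\pi):=\sum_p\pi_p|\chi_p-\chi_\pi|^2_{\mathcal L}$. Then
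$$
\sum_p\pi_p|\varphi-\chi_p|_{\mathcal L}^2=V_{\mathcal L}(\pi)+|\varphi-\chi_\pi|^2_{\mathcal L}, \tag{3.3}
$$
and the minimax theorem gives
$$
\varrho(\mathcal L)=\max_\pi\Big\{V_{\mathcal L}(\pi)+\tfrac12\sum_p\pi_p\hat\beta_p\Big\}, \tag{3.4}
$$
where $\pi$ ranges over probability vectors.

Taking $\pi_p=\varphi_p-\varphi_{p+1}$ for $p\ge1$ shows that a vector $\varphi$ equals some $\chi_\pi$ modulo $\mathbb 1$ if and only if

- **(O3)** $\varphi_1\ge\varphi_2\ge\dots\ge\varphi_n\ge\varphi_1-1$.

For the potential of a method, (O3) says that the stage times $k-\varphi_i$ of Remark 2.3 occur in the order in which the resolvents are evaluated.

**Lemma 3.2.** *Let $\mathcal L_0$ be a Laplacian. The minimizer $\varphi$ defining $\varrho(\mathcal L_0)$ is unique modulo $\mathbb 1$ and satisfies (O3). With $\delta_p\ge0$ as in Algorithm A and $\mathcal L:=\mathcal L_0+\sum_p\delta_pd_pd_p^T$,*
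$$
|\varphi-\chi_q|^2_{\mathcal L}+\tfrac12\hat\beta_q=\varrho(\mathcal L_0)\qquad\text{for all }q. \tag{3.5}
$$

*Proof.* Let $\pi$ attain (3.4). Average the inequalities $|\varphi-\chi_p|^2_{\mathcal L_0}+\hat\beta_p/2\le\varrho(\mathcal L_0)$ with weights $\pi_p$. By (3.3), we obtain $\varphi=\chi_\pi$ modulo $\mathbb 1$, and $\pi_p\delta_p=0$ for all $p$.

By (1.4), $d_p^T(\chi_q-\varphi)=[p=q]-\pi_p$. Passing from $\mathcal L_0$ to $\mathcal L$ therefore increases the squared distance from $\varphi$ to $\chi_q$ by
$$\sum_p\delta_p([p=q]-\pi_p)^2=\delta_q .$$
This proves (3.5). ∎

**Proposition 3.3.** *Suppose that no slot contains two forward operators. Then Algorithm A is a method satisfying (O1)–(O3), with $\tau_T=1/\varrho(\mathcal L_0)$ and $\mathcal L_T\succeq\mathcal L_0$.*

*Proof.* Algorithm A is (1.2) with $\mathcal L_T=\mathcal L$ and with $P,H,K$ given by (O1) and (O2). Subtracting the case $q=0$ of (3.5) from the general case gives
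$$
\chi_q^T\mathcal L\varphi=\tfrac12\big(|\chi_q|^2_{\mathcal L}+\tfrac12\hat\beta_q\big)=\tfrac12|\chi_q|_S^2=\chi_q^T\nu .
$$
Both $\mathcal L\varphi$ and $\nu$ are orthogonal to $\mathbb 1$, so they are equal. Hence $\varphi$ is the potential of $T$, and the case $q=0$ of (3.5) gives $\tau_T$. ∎

## 4. Necessary and sufficient conditions for attainability

### 4.1. Sufficient conditions

We may insert zero operators into the list $A_1,\dots,A_n$, since their resolvents require no oracle call. Let $n'$ be the length of the enlarged list, and let $\iota:\mathbb R^n\to\mathbb R^{n'}$ be extension by zero. If nothing is inserted, then $\iota=I$.

**Proposition 4.1.** *Let $T$ be a method for the original or an enlarged list. If $\tau\le\tau_T$ and $\iota\mathcal L\iota^T\preceq\mathcal L_T$, then $(\tau,\mathcal L)$ is attainable. It is attained by Halpern's iteration for $T$, preceded and followed by a number of sweeps that depends on $\varepsilon$ but not on $k$ or the instance.*

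The proof is in the appendix. The norm in which $T$ is nonexpansive contains cross terms between the primal and dual variables, and it also involves the values $C_j(x^\star)$. The additional sweeps make these contributions negligible.

### 4.2. Necessary conditions

The next proof hides directions from the algorithm as in [14], and distributes a chain of coordinates over the summands as in [18]. Its forward operators use the signed shift of [15]. The resolvent operators and the weights along the chain are designed to match (3.4) exactly.

**Proposition 4.2.** *If $\tau\varrho(\mathcal L)>1$, then $(\tau,\mathcal L)$ is not attainable.*

*Proof.* By (3.4) and continuity, there is a probability vector $\pi$ with positive entries such that
$$
V+\tfrac12B>\tau^{-1},\qquad\text{where }V:=V_{\mathcal L}(\pi),\quad B:=\sum_p\pi_p\hat\beta_p. \tag{4.1}
$$
Fix a $k$-sweep algorithm. Let $f_t$, $0\le t<n(k+1)$, be orthonormal vectors, to be chosen in Step 4.

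*Step 1: The solution.* For $t\equiv p\pmod n$, set
$$y_t:=\sqrt{\pi_p},\qquad b_t:=\sqrt{\pi_p}\,\mathcal L(\chi_p-\chi_\pi)\in\mathbb R^n .$$
Then $\mathbb 1^Tb_t=0$, and over one period
$$
\sum_py_pb_p=0,\qquad\sum_py_p\chi_p^Tb_p=V,\qquad\sum_pb_p^T\mathcal L^+b_p=V .
$$
Define $h\in\mathbb R^n$ by $h_i:=-V/n-\sum_{p<i}y_pb_{p,i}$. Its entries sum to
$$-V-\sum_py_p(\mathbb 1-\chi_p)^Tb_p=0 .$$
Add $h/y_0$ to the first vector $b_t$, and subtract $h/y_{n-1}$ from the last one. With these modified vectors, put
$$
x^\star:=\sum_ty_tf_t,\qquad a_i^\star:=\sum_tb_{t,i}f_t,\qquad\omega^\star:=(x^\star,a^\star).
$$
We have $\sum_ia_i^\star=0$ and $\langle x^\star,a_i^\star\rangle=0$ for every $i$. Moreover,
$$
\|\omega^\star\|_E^2=k(\tau^{-1}+V)+O(1). \tag{4.2}
$$

*Step 2: The operators $A_i$.* Fix $i$, and divide the indices $t$ into the blocks
$$
I_0:=[0,i-1],\qquad I_l:=[i+(l-1)n,\ i+ln-1]\quad(1\le l<k),
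$$
and the remaining *tail*. The tail contains every $t\ge nk$. Write $v_I$ for the projection of $v$ onto $\operatorname{span}\{f_t:t\in I\}$, and let $s_I:=\langle x_I^\star,a^\star_{i,I}\rangle$. By Step 1, $s_{I_0}=-V/n$ and $s_{I_l}=0$ for $l\ge1$.

Let $G_i$ be the set of pairs $(x,a)\in\mathcal H^2$ with the following properties:

- $a\in\operatorname{span}\{f_t\}$;
- $x$ and $a$ vanish on the tail;
- for each block $I$ there is $\alpha_I\in\mathbb R$ with $x_I=\alpha_Ix_I^\star$ and $\langle a_I,x_I^\star\rangle=(4-\alpha_I)s_I$.

Every such pair satisfies
$$
\langle a,x^\star\rangle+\langle x,a_i^\star\rangle=4\sum_Is_I=-4V/n . \tag{4.3}
$$
Two pairs in $G_i$ satisfy $\langle\Delta x,\Delta a\rangle=(\Delta\alpha_{I_0})^2V/n\ge0$. By (4.3), we also have
$$
\langle x-x^\star,a-a_i^\star\rangle=\frac Vn\big(4-\alpha_{I_0}(4-\alpha_{I_0})\big)=\frac Vn(\alpha_{I_0}-2)^2\ge0 .
$$
Thus $G_i\cup\{(x^\star,a_i^\star)\}$ is monotone. Let $A_i$ be a maximal monotone extension of it.

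If $q$ vanishes on the tail, then $x+\gamma a=q$ has a solution in $G_i$ for every $\gamma>0$. Indeed, take $x=q$ on the orthogonal complement of $\operatorname{span}\{f_t\}$, and on each block solve
$$
\alpha_I\big(\|x_I^\star\|^2-\gamma s_I\big)=\langle q,x_I^\star\rangle-4\gamma s_I .
$$
The coefficient of $\alpha_I$ is positive. By uniqueness, this solution is the reply of the resolvent oracle. It vanishes on every block $I\ne I_0$ on which $q$ vanishes.

*Step 3: The operators $C_j$.* In each nonempty slot $p$, select one $j$ with $\beta_j=\hat\beta_p$, and set the other forward operators to zero. Let $U$ be the orthogonal map
$$f_p\mapsto f_{p+n}\mapsto\dots\mapsto f_{p+kn}\mapsto-f_p$$
that fixes the orthogonal complement of these vectors. Put
$$C_j(x):=\tfrac{\beta_j}2(\mathrm{Id}-U)(x-x^\star).$$
This operator is $1/\beta_j$-cocoercive and vanishes at $x^\star$. Hence $\omega^\star$ is a primal-dual solution.

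We have $(\mathrm{Id}-U)x^\star=2y_pf_p$ and $(\mathrm{Id}-U^*)x^\star=2y_pf_{p+kn}$. The second identity gives
$$
\langle C_j(x),x^\star\rangle=-\pi_p\hat\beta_p\qquad\text{whenever }x\perp f_{p+kn}. \tag{4.4}
$$

*Step 4: The choice of the $f_t$.* Number the sweeps by $l=0,\dots,k-1$. In sweep $l$, choose $f_{p+ln}$ when the selected operator of slot $p$ is queried. If $p=0$ or the slot is empty, choose it when $A_{p+1}$ is queried. In both cases, take it orthogonal to the earlier $f_t$ and to all queries so far, including the current one. Choose the vectors with $t\ge nk$ in the same way after the last sweep.

In sweep $l$, the query to $A_i$ is then orthogonal to every $f_t$ with $t\ge i+ln$. By Step 2, the reply belongs to $G_i$ and is determined by the query and the vectors $f_t$ with $t<i+ln$. These vectors have already been chosen.

Likewise, the query to the selected operator of slot $p$ is orthogonal to every $f_t$ with $t\ge p+ln$. Its reply involves only $f_p,f_{p+n},\dots,f_{p+ln}$. The construction is therefore well defined, and it reproduces the run of the algorithm on the final instance.

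*Step 5: The residual.* The output pairs belong to the sets $G_i$, so $\bar x\perp f_t$ for $t\ge nk$. By (4.3) and (4.4),
$$
\langle r,\omega^\star\rangle=\sum_i\big(\langle a_i,x^\star\rangle+\langle x_i,a_i^\star\rangle\big)+\langle C(\bar x),x^\star\rangle=-(4V+B).
$$
Together with (4.2), this yields
$$
\frac{k\|r\|_*}{\|\omega^\star\|_E}\ge\frac{k(4V+B)}{\|\omega^\star\|_E^2}\longrightarrow\frac{4V+B}{\tau^{-1}+V}.
$$
The middle expression does not depend on the algorithm, and its limit exceeds $2$ by (4.1). ∎

We can now state the main result.

**Theorem 4.3.** *A pair $(\tau,\mathcal L)$ is attainable if and only if $\tau\varrho(\mathcal L)\le1$. If no slot contains two forward operators, every attainable pair is attained, as in Proposition 4.1, by Algorithm A with $\mathcal L_0=\mathcal L$.*

*Proof.* Necessity is Proposition 4.2. If no slot contains two forward operators, sufficiency follows from Propositions 3.3 and 4.1.

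Otherwise, insert a zero operator between any two consecutive forward operators in the same slot. Use primes for the enlarged list, and let $\mathcal L':=\iota\mathcal L\iota^T+\epsilon\Pi'$ with $\epsilon>0$. Each new slot $p'$ lies in an old slot $p$, with $\iota^T\chi'_{p'}=\chi_p$ and $\hat\beta'_{p'}\le\hat\beta_p$.

By Lemma 3.2, $\varrho(\mathcal L)$ is attained at some $\varphi\in[0,1]^n$. Using $\iota\varphi$ as a trial center gives $\varrho'(\mathcal L')\le\varrho(\mathcal L)+\epsilon n'$. Propositions 3.3 and 4.1 now show that $(\tau,\mathcal L)$ is attainable for every $\tau<1/\varrho(\mathcal L)$. The endpoint follows because the norms in (2.2) change by factors tending to one as $\tau\uparrow1/\varrho(\mathcal L)$. ∎

## 5. Optimal methods: characterization and special cases

**Theorem 5.1.** *A method is optimal if and only if it satisfies (O1) and (O2), and its potential satisfies (O3). The optimal methods are exactly the instances of Algorithm A.*

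*Proof.* *Sufficiency.* Write the potential as $\varphi=\chi_\pi$. Let $(\tau,\mathcal L)$ be attainable, with $\tau\ge\tau_T$ and $D:=\mathcal L-\mathcal L_T\succeq0$. By Theorem 4.3, some $\varphi'$ satisfies
$$
|\varphi'-\chi_p|^2_{\mathcal L_T}+|\varphi'-\chi_p|_D^2+\tfrac12\hat\beta_p\le\tau^{-1}\qquad\text{for all }p. \tag{5.1}
$$
Average with weights $\pi_p$, and use (3.3) and (3.1) with $w_p=\hat\beta_p/2$. This gives
$$\tau_T^{-1}+|\varphi'-\varphi|^2_{\mathcal L_T}\le\tau^{-1}.$$
Hence $\tau=\tau_T$ and $\varphi'=\varphi$ modulo $\mathbb 1$. Comparing (5.1) with (3.1) now gives $D(\varphi-\chi_p)=0$ for every $p$. Since $\chi_0=0$ and $D\mathbb 1=0$, we conclude that $D=0$.

*Necessity.* Apply Lemma 3.2 with $\mathcal L_0=\mathcal L_T$. By (3.5) and Theorem 4.3, the pair $(1/\varrho(\mathcal L_T),\mathcal L)$ is attainable. It dominates $(\tau_T,\mathcal L_T)$ by Lemma 3.1. Optimality thus forces $\tau_T^{-1}=\varrho(\mathcal L_T)$ and $\delta_p=0$ for all $p$.

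By (3.1), the potential of $T$ is then a minimizer in (1.3), so it satisfies (O3). Comparing (3.1) with (3.5) gives $w_p=\hat\beta_p/2$ for all $p$, which is (O1) and (O2). In particular, $T$ is Algorithm A with $\mathcal L_0=\mathcal L_T$. Conversely, every instance of Algorithm A satisfies (O1)–(O3) by Proposition 3.3. ∎

Minimal lifting thus has a cost exactly when a slot holds several forward operators. By (3.1), a method (1.2) pays for the sum of their constants. An unrestricted algorithm pays only for the largest.

### 5.1. Known methods

We write $\mathcal L_{\rm path}:=\sum_{p\ge1}d_pd_p^T$ and $\mathcal L_{\rm ring}:=\sum_{p\ge0}d_pd_p^T$. In each example, $\nu$ is computed from (3.2).

**Davis–Yin [8].** Let $n=2$, $m=1$ and $P=0$, with resolvent step size $\gamma\in(0,4/\beta)$. Then
$$
\mathcal L_T=\Big(\frac2\gamma-\frac\beta2\Big)d_1d_1^T,\qquad\tau_T=\frac{\gamma(4-\beta\gamma)}2,\qquad\varphi_1-\varphi_2=\frac2{4-\beta\gamma}.
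$$
The method is optimal exactly when $\gamma\le2/\beta$. A step size in the extended range $(2/\beta,4/\beta)$ of [6, 4] is dominated by $4/\beta-\gamma$, which gives the same $\tau_T$ and a larger Laplacian.

**Malitsky–Tam [12].** Here $m=0$, $\mathcal L_T=\mathcal L_{\rm path}$ and $S=\mathcal L_{\rm ring}$. Thus $\nu=e_1-e_n$ and $\tau_T=1/(n-1)$. Keep $S$ and take $MM^T=\mathcal L_{\rm ring}$ instead, a choice covered by [7]. Then $\varphi_p-\varphi_{p+1}=1/n$, so the new method is optimal, and $\tau_T=n/(n-1)$. The effective step size grows by the factor $n$, with the same resolvent step sizes and communication graph.

**Sequential Davis–Yin [6].** Let $n\ge3$, with one operator of constant $\beta$ in each slot, and $\mathcal L_T=\sigma\mathcal L_{\rm path}$. Conditions (O1) and (O2) hold. However, $\varphi_p-\varphi_{p+1}=\frac12+\frac\beta{4\sigma}$, so (O3) fails, and
$$\tau_T=\frac{4\sigma}{(n-1)(\sigma+\beta/2)^2}\le\frac2{(n-1)\beta}.$$
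The values in (1.3) and (3.4) agree for $\pi=(0,\frac1{n-1},\dots,\frac1{n-1})$ and $\varphi=\chi_\pi$. Algorithm A therefore adds only the edge $\{1,n\}$, with weight $\sigma\frac{n-3}{n-1}+\frac\beta2$. The effective step size becomes $\big(\sigma\frac{n-2}{n-1}+\frac\beta2\big)^{-1}$, which is bounded below uniformly in $n$.

### 5.2. The order of evaluation

Let $\mathcal L$ be the Laplacian of a connected weighted graph. The number $\mathrm{cw}:=\max_p|\chi_p|_{\mathcal L}^2$ is the cutwidth of the vertex order $1,\dots,n$. Taking $\varphi=0$ in (1.3) gives an upper bound, and the triangle inequality between $\chi_0$ and $\chi_p$ gives a lower bound:
$$
\max\Big\{\frac{\mathrm{cw}}4,\ \frac12\max_p\hat\beta_p\Big\}\le\varrho(\mathcal L)\le\mathrm{cw}+\frac12\max_p\hat\beta_p .
$$
For example, let $m=0$ and take a path with unit weights. In the natural order, $\tau=1$ is attainable. If the odd vertices come first, as in a two-stage parallel implementation, no algorithm attains $\tau>4/(n-1)$.

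### 5.3. The design heuristics and the choice of the splitting

Theorem 5.1 proves the recommendation $P=0$ of [1] for our criterion. For $H$ and $K$, it prescribes (O2) in place of spectral norm minimization. The two rules differ already for $n=4$ and one forward operator in slot 2, where the spectral norm is minimized by
$$K=(\tfrac12,\tfrac12,0,0),\qquad H^T=(0,0,\tfrac12,\tfrac12).$$
This does not conflict with the experiments in [1]. Our comparison concerns worst-case guarantees, and the dominating method may have a different Laplacian.

For the complete graph, let $\psi:=\frac1n\sum_p\chi_p$ and $v:=\frac{n^2-1}{12n}$. The entries of $\chi_p-\psi$ are $n$ consecutive multiples of $1/n$, so $|\chi_p-\psi|_\Pi^2=v$ for every $p$. Consequently,
$$
2\chi_p^T\Pi\psi=|\chi_p|_\Pi^2=\frac{p(n-p)}n,\qquad|\chi_p-\alpha\psi|^2_\Pi=\alpha^2v-(\alpha-1)\frac{p(n-p)}n. \tag{5.2}
$$
Suppose that $\mathcal L_T=\sigma\Pi$, that (O1) and (O2) hold, and that each slot has the constant $\beta$. Then $\varphi=\psi+\frac\beta{4\sigma}(e_1-e_n)$. The complete graph with equal weights is thus optimal exactly when $\beta\le2\sigma/n$.

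We can also optimize how the forward term is divided.

**Proposition 5.2.** *Let $\beta_p\ge0$ be the constant of the single operator in slot $p$, where zero means an empty slot. Fix $\sum_{p=1}^{n-1}\beta_p=\beta$, and set*
$$
\alpha:=\min\Big\{1+\frac{3\beta}{\sigma(n^2-1)},\ \frac n{n-1}\Big\},\qquad\kappa:=\frac{\max\{0,\ \beta-\sigma(n+1)/3\}}{n-1}.
$$
*The least possible value of $\varrho(\sigma\Pi)$ is $\sigma\alpha^2v+\kappa/2$. It is reached by*
$$
\beta_p=2\sigma(\alpha-1)\frac{p(n-p)}n+\kappa .
$$

*Proof.* These numbers sum to $\beta$, since $\sum_pp(n-p)/n=(n^2-1)/6$. Take $\varphi=\alpha\psi$. By (5.2), the terms in (1.3) equal $\sigma\alpha^2v+\kappa/2$ for $p\ge1$, and $\sigma\alpha^2v$ for $p=0$. This proves the upper bound.

For the lower bound, take $\pi_p=\alpha/n$ for $p\ge1$ and $\pi_0=1-\alpha(n-1)/n\ge0$. The objective in (3.4) at this $\pi$ depends on the splitting only through $\beta$. Since $\chi_\pi=\alpha\psi$ and $\kappa\pi_0=0$, it equals $\sigma\alpha^2v+\kappa/2$. ∎

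As $\sigma\to0$, the best effective step size tends to $2(n-1)/\beta$, whereas an undivided forward term allows at most $2/\beta$. Together with (O2), this supports the choice $m\simeq n$ observed in [1].

## 6. Conclusions

The family of [1] achieves the best leading residual constant available to any deterministic algorithm with the same order of evaluation, provided that consecutive forward steps are separated by a resolvent. Its optimal members are described by (O1)–(O3) and are computed from the convex problem (1.3).

Our results concern the leading term as $k\to\infty$ and the full class of maximal monotone and cocoercive operators. They do not settle the corresponding questions for subdifferentials, for randomized algorithms, or for linear rates under additional regularity.

## Appendix A. Proof of Proposition 4.1

Below, $c$ denotes constants that depend only on the matrices of $T$ and on $\tau,\mathcal L,\beta$. Define $Z:E\to\mathcal H^{n'-1}$ by
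$$Z(y,b):=M^+(\nu y+\iota b).$$
The formula $\langle b,\mathcal L^+b\rangle=\sup_x\{2\langle b,x\rangle-\langle x,\mathcal Lx\rangle\}$ and the hypothesis give $\langle\iota b,\mathcal L_T^+\iota b\rangle\le\langle b,\mathcal L^+b\rangle$. Also $\nu^T\mathcal L_T^+\nu=\tau_T^{-1}\le\tau^{-1}$. Expanding the square, we obtain
$$
\|Z(y,b)\|^2\le\|(y,b)\|_E^2+c\sum_i|\langle y,b_i\rangle| . \tag{A.1}
$$

**Lemma A.1.** *Suppose that two points of $\operatorname{gra}\boldsymbol A$ satisfy $\|\Delta\omega\|_E\le R$ and $\|\Delta r\|_*\le\epsilon R$, with $\epsilon\le1$. Then*
$$
\sum_j\|\Delta C_j(\bar x)\|+\|\Delta a-\Pi\Delta a\|\le c\sqrt\epsilon R,\qquad\|Z\Delta\omega\|\le(1+c\sqrt\epsilon)R .
$$

*Proof.* Every term on the right of (2.1) lies in $[0,\epsilon R^2]$. Cocoercivity gives $\|\Delta C_j(\bar x)\|^2\le\beta_j\epsilon R^2$. The first component of $\Delta r$ then gives $\|\sum_i\Delta a_i\|\le c\sqrt\epsilon R$, which proves the first claim.

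The second component gives $\|\Delta x_i-\Delta\bar x\|\le c\epsilon R$. Hence $\langle\Delta\bar x,(\Pi\Delta a)_i\rangle$ differs from $\langle\Delta x_i,\Delta a_i\rangle$ by at most $c\sqrt\epsilon R^2$. The second claim follows from (A.1). ∎

We also need a regularized problem. Given $\lambda\ge1$ and an anchor $\omega^0=(y^0,b^0)\in E$, let
$$
F(x):=\lambda\mathcal Lx-b^0+\frac1n\mathbb 1\Big(C(\bar x)+\frac{\bar x-y^0}{\lambda\tau}\Big).
$$
This operator is Lipschitz and strongly monotone on $\mathcal H^n$, with constants independent of the instance and the anchor. There is thus a unique $(x,a)\in\operatorname{gra}\boldsymbol A$ with $a=-F(x)$, which we call the *regularized point*. Its position $\omega$ and residual $r=(g,\Pi x)$ satisfy $\omega-\omega^0=-\lambda(\tau g,\mathcal Lx)$. Therefore,
$$
\lambda\langle r,\cdot\rangle=-\langle\omega-\omega^0,\cdot\rangle_E,\qquad\|\omega-\omega^0\|_E=\lambda\|r\|_* . \tag{A.2}
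$$

For small $\gamma$, the iteration $x^{l+1}=J_{\gamma\boldsymbol A}(x^l-\gamma F(x^l))$ is a contraction, and each step takes at most two sweeps. The graph points it generates converge linearly to the regularized point, as do their positions and residuals. Any prescribed accuracy relative to $\|x^0-x\|$ is reached after a number of sweeps independent of the instance.

*Proof of Proposition 4.1.* Fix a large $\lambda$. Let $\omega^\star$ be the position of a zero-residual point $(x^\star\mathbb 1,a^\star)$, and put $R:=\|\omega^\star\|_E$.

*Step 1: Initialization.* Consider the regularized point with anchor $0$. By (2.1) and (A.2), $\langle\omega,\omega-\omega^\star\rangle_E\le0$. Hence
$$\|\omega\|_E^2+\|\omega-\omega^\star\|_E^2\le R^2,\qquad \|r\|_*\le R/\lambda ,$$
and in particular $\|x\|\le cR$. Starting from zero, $O_\lambda(1)$ sweeps therefore give a graph point $(x,a)$ with
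$$\|\omega-\omega^\star\|_E\le(1+\lambda^{-1})R,\qquad\|r\|_*\le2R/\lambda .$$

Evaluate $u_j:=C_j(\bar x)$. With $u_j^\star:=C_j(x^\star)$, set
$$
z^0:=M^+(\nu\bar x+\iota a+Hu),\qquad z^\star:=M^+(\nu x^\star+\iota a^\star+Hu^\star).
$$
The components of $\nu x^\star+\iota a^\star+Hu^\star$ sum to zero, so this vector equals $Mz^\star$. By (1.2), $z^\star$ is a fixed point of $T$. Moreover,
$$z^0-z^\star=Z\Delta\omega+M^+\big(\iota(\Delta a-\Pi\Delta a)+H\Delta u\big).$$
Lemma A.1 gives $\|z^0-z^\star\|\le(1+c\lambda^{-1/2})R$.

*Step 2: Anchoring.* Run
$$z^{l+1}=\frac1{l+2}z^0+\frac{l+1}{l+2}T(z^l).$$
For a nonexpansive map on a Hilbert space with a fixed point $z^\star$, Lieder's theorem [11] states that
$$
\eta:=\|z^l-T(z^l)\|\le\frac{2\|z^0-z^\star\|}{l+1}. \tag{A.3}
$$

Let $(x',a',u)$ solve (1.2) at the last iterate, so that $\eta=\|M^Tx'\|$. Let $(x^1,a^1)$ be the restriction of $(x',a')$ to the original indices, with position $\omega^1$ and residual $r^1$. Then $a'=\iota a^1$.

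All $x'_i$ and all $(Kx')_j$ lie within $c\eta$ of $\bar x^1$. Summing the rows of (1.2) gives $\sum_ia_i^1+\sum_ju_j=\nu^Tx'$. It follows that $\|r^1\|_*\le c\eta$ and that, for every $(y,b)\in E$,
$$
\langle r^1,(y,b)\rangle=\langle M^Tx',Z(y,b)\rangle+\sum_j\langle C_j(\bar x^1)-u_j,y\rangle . \tag{A.4}
$$

*Step 3: Output.* Let $(x,a)$ now be the regularized point with anchor $\omega^1$, and let $\Delta$ denote its difference from $(x^1,a^1)$. Put $v_j:=C_j(\bar x)-u_j$. By (A.2), (2.1) and (A.4),
$$
\lambda\|r\|_*^2=-\langle\Delta r,\Delta\omega\rangle-\langle r^1,\Delta\omega\rangle\le\eta\|Z\Delta\omega\|-\sum_j\langle v_j,\bar x-\bar x^1\rangle .
$$
Cocoercivity between $\bar x$ and $(Kx')_j$ gives
$$-\langle v_j,\bar x-\bar x^1\rangle\le-\beta_j^{-1}\|v_j\|^2+c\eta\|v_j\|\le c\eta^2 .$$
Thus
$$
\lambda\|r\|_*^2\le\eta\|Z\Delta\omega\|+c\eta^2 . \tag{A.5}
$$

Suppose that $\|r\|_*>\eta$. Then $\|\Delta r\|_*\le c\|r\|_*=c\lambda^{-1}\|\Delta\omega\|_E$, and Lemma A.1 yields
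$$\|Z\Delta\omega\|\le(1+c\lambda^{-1/2})\lambda\|r\|_* .$$
By (A.5), we get $\|r\|_*\le(1+c\lambda^{-1/2})\eta$. This bound also holds when $\|r\|_*\le\eta$.

Consequently $\|x-x^1\|\le c\lambda\eta$. Starting from $x^1$, another $O_\lambda(1)$ sweeps produce a graph point whose residual is within $\eta/\lambda$ of $r$. Output this point.

With $k$ sweeps in total, Step 2 can use $k-O_\lambda(1)$ of them. By (A.3), the residual of the output is at most
$$
\frac{2(1+c\lambda^{-1/2})}{k-O_\lambda(1)}\,\|\omega^\star\|_E .
$$
The algorithm does not use $\omega^\star$ or $R$. Choosing first $\lambda$ and then $k$ large proves (2.2). ∎
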